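\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qbig}{Q_{\mathrm{big}}}
\newcommand{\calN}{\mathcal N}

\title{Optimal Clustering Coresets in the Time It Takes to Read the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

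\begin{document}
\maketitle

\begin{abstract}
We determine the time needed to compress a Euclidean dataset for $k$-means and $k$-median. Draganov, Saulpic and Schwiegelshohn showed that strong coresets can be built in $\tilde O(nd)$ time, where the tilde hides logarithmic factors and a dependence on the spread of the input. They left open whether optimal compression in linear time remains possible under fairness constraints.

We give an algorithm whose expected running time is $O(\nnz(P)+n)\subseteq O(nd)$, where $\nnz(P)$ counts the non-zero entries of the input. This bound has no logarithmic factor, no additive term, and no dependence on the number of clusters, the precision, the failure probability or the spread. The coreset has size $\tilde O(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\})$, with $z=1$ for $k$-median and $z=2$ for $k$-means, which is optimal up to factors polylogarithmic in $k/\eps$. Stopped earlier, the same algorithm returns capacitated coresets of optimal size, again up to such factors, and therefore coresets for fair clustering. It also runs on a stream with $O(d)$ amortized time per point.
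\end{abstract}

\section{Introduction}

A coreset separates the two expensive parts of clustering a large dataset. The data is first replaced by a small weighted subset on which every set of $k$ centers has nearly its true cost, and the search for good centers then happens on that subset. For this to pay off, the subset has to be small and finding it has to be cheap.

The first requirement is now understood. When each point pays the $z$-th power of its distance to the closest center, the optimal size of an $\eps$-coreset is $\tilde\Theta(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\})$ \cite{CLSSS22,HLW24,HHLX26,PSS26}. For the second, Draganov, Saulpic and Schwiegelshohn \cite{DSS24} showed that $\tilde O(nd)$ time suffices for $n$ points in $\R^d$, even when $k$ is large, and observed that reading the input is necessary. Their bound hides polylogarithmic factors and a dependence on $\log\log\Delta$, where $\Delta$ is the spread. Cohen-Addad, Wang, Woodruff and Zhou \cite{CWWZ25} asked whether an overhead is inherent, and lowered it to $\log k\cdot\poly(\log\log(n\Delta))$. With capacity or fairness constraints less is known: optimal coresets were found only recently \cite{PSS26}, and their construction begins by computing a constant-factor approximate clustering.

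\paragraph{Our contributions}
We show that no overhead is needed, with or without constraints. To state both cases together, put
\[
S_\alpha:=k\eps^{-2}\min\{k^{\alpha},\eps^{-z}\}.
\]
Up to logarithmic factors, the optimal worst-case size is $S_{z/(z+2)}$ without constraints and $S_{z/2}$ with capacities (for $z\in\{1,2\}$ and $k\ge2$). Table~\ref{tbl:compare} compares our results with earlier ones. They are the following.
\begin{itemize}
\item For every fixed integer $z\ge1$ and all $k$ and $\eps$, an $\eps$-coreset of size $\tilde O(S_{z/(z+2)})$ can be computed in expected time $O(\nnz(P)+n)$ (Theorem~\ref{thm:main}). The time is optimal up to a constant factor.
\item For $k$-median and $k$-means, the same time suffices for a capacitated $\eps$-coreset of size $\tilde O(S_{z/2})$ (Theorem~\ref{thm:main}). This gives fair coresets in linear time with $\tilde O(S_{z/2})$ points per color (Corollary~\ref{cor:fair}), which addresses the closing question of \cite{DSS24}.
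\item Both kinds of coreset can be maintained under insertions in $O(d)$ expected amortized time, with a $\polylog n$ overhead in size (Corollary~\ref{cor:stream}).
\end{itemize}
The size bounds themselves are known, and what is new is reaching them in linear time. The main algorithmic tool is a near neighbor structure with polylogarithmic approximation whose query time is linear in the sparsity of the vectors (Lemma~\ref{lem:ann}).

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Time & Size & Capacities\\
\midrule
\cite{CHHVW23} & $O(\nnz(P)+n\log n)+\poly(kd/\eps)\log n$ & $\poly(kd/\eps)$ & no\\
\cite{DSS24} & $\tilde O(nd\log\log\Delta)$ & $\tilde O(k\eps^{-z-2})$ & no\\
\cite{CWWZ25} & $nd\log k\cdot\poly(\log\log(n\Delta))$ & $\tilde O(k\eps^{-\max\{4,z+2\}})$ & no\\
\cite{PSS26} & starts from an $O(1)$-approximation & $\tilde O(S_{z/2})$ & yes\\
\midrule
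Theorem~\ref{thm:main}(a) & $O(\nnz(P)+n)$ & $\tilde O(S_{z/(z+2)})$ & no\\
Theorem~\ref{thm:main}(b) & $O(\nnz(P)+n)$ & $\tilde O(S_{z/2})$ & yes\\
\bottomrule
\end{tabular}
\caption{Coreset constructions in $\R^d$. The rows with capacities are for $z\in\{1,2\}$.}
\label{tbl:compare}
\end{table}

\section{Preliminaries and Related Work}

\subsection{On Coresets With and Without Constraints}

Throughout, $z\ge1$ is a fixed integer. The notations $O(\cdot)$ and $\lesssim$ hide constants that depend only on $z$, and logarithms are in base two. In a weighted set $Q$ every point $x$ has a positive integer weight $w_x$. Several points may share a location, and $|Q|$ is the number of points. The input $P$ has unit weights. For a $k$-tuple $C$ of centers in $\R^d$, let
\[
\cost(Q,C):=\sum_{x\in Q}w_x\dist(x,C)^z,\qquad \opt(Q):=\min_C\cost(Q,C).
\]
A \emph{load vector} is a $\Gamma\in\R^k_{\ge0}$ whose entries add up to the total weight of $Q$. We write $\cost(Q,C,\Gamma)$ for the least cost of a fractional assignment in which each center $c$ receives weight $\Gamma_c$, where one unit sent from $x$ to $c$ costs $\|x-c\|^z$. Clearly $\cost(Q,C,\Gamma)\ge\cost(Q,C)\ge\opt(Q)$.

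\begin{definition}
A reweighted subset $\Omega$ of $Q$ is an \emph{$\eps$-coreset} if $\cost(\Omega,C)\in(1\pm\eps)\cost(Q,C)$ for all $C$. It is a \emph{capacitated $\eps$-coreset} if it has the same total weight as $Q$ and $\cost(\Omega,C,\Gamma)\in(1\pm\eps)\cost(Q,C,\Gamma)$ for all $C$ and $\Gamma$.
\end{definition}

Both notions are preserved by disjoint unions. With capacities, the reason is that $\cost(Q_1\cup Q_2,C,\Gamma)$ is the minimum of $\cost(Q_1,C,\Gamma_1)+\cost(Q_2,C,\Gamma_2)$ over load vectors with $\Gamma_1+\Gamma_2=\Gamma$. Taking coresets repeatedly, with errors adding up to at most $\eps/2\le1/2$, gives an $\eps$-coreset.

\subsection{Other Coreset Strategies}

The standard constructions are sensitivity sampling \cite{FL11,BCPSS24} and group sampling \cite{CSS21}. Both derive a distribution from an approximate clustering, so fast coreset algorithms have mostly been fast approximation algorithms. Quadtrees play this role in \cite{DSS24}, and a projection onto a line does so in \cite{CHHVW23}. In \cite{CWWZ25}, a coarse quadtree filters the input before a slower sampler sees it. Constant-factor approximations are available in almost-linear time \cite{DS24}. In constant dimension, and for $k$ bounded by a small power of $n$, linear-time algorithms go back to Har-Peled and Mazumdar \cite{HM04}.

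Capacitated coresets of size independent of $n$ and $d$ first appeared in \cite{BCJ22}. Prabhu, Schwiegelshohn, Shyam and Waingarten \cite{PSSW26} introduced the analysis through the dual of the assignment problem, which led to the optimal bounds of \cite{PSS26} and which we use as well.

Our algorithm belongs to the older family of halving methods \cite{CM96}, in the form where nearby points are matched and one point of each pair is kept at random \cite{Phi13}. Mass-preserving pairs of a different kind are sampled in \cite{HHLX26,PSS26}. We find our pairs by a step modeled on the successive sampling of Mettu and Plaxton \cite{MP04}. The error analysis follows the chaining approach of \cite{CLSS22,CLSSS22,HLW24}, including the trade-off between clusters that are close to a solution and clusters that are far from it. Since our random process differs from those analyzed there, we give the whole proof.

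\subsection{Model of Computation}

Each point is given as the list of its non-zero entries, ordered by coordinate. It is \emph{$s$-sparse} if the list has length at most $s$. Like \cite{DSS24}, we use unit-cost arithmetic, comparisons and rounding, random integers, and dictionaries. A dictionary operation on a key made of $t$ integers takes expected time $O(t+1)$.

We do not exploit large numbers. If the coordinates are integers in $[-\Delta,\Delta]$, every number we compute is a ratio of integers with $O(\log(nd\Delta))$ bits. The bounds then hold on an ordinary word RAM with words of that length, using universal hashing.

Once the entries of $y$ are in a dictionary and $\|y\|^2$ is known, the identity
\begin{equation}\label{eq:dist}
\|x-y\|^2=\|y\|^2+\sum_{i:\,x_i\ne0}(x_i^2-2x_iy_i)
\end{equation}
gives the squared distance from any $x$ to $y$ in expected time $O(1+\nnz(x))$. Distances are always compared through their squares.

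\section{Linear-Coresets}

\begin{algorithm}[t]
\caption{Linear-Coreset$(P,k,M,\delta)$}\label{alg:main}
\begin{algorithmic}[1]
\State Let $\Omega$ be the list of points of $P$, with weight $1$, sorted by decreasing number of non-zero entries.
\While{$|\Omega|>2M$}
\State Let $m=\lfloor|\Omega|/2\rfloor$ and $\ell=\lceil\log(m/\delta)\rceil$. Let $Q$ be the last $m$ points of $\Omega$.
\State Compute a pairing of $Q$ with Algorithm~\ref{alg:pair}.
\State Replace $Q$ by its thinning, keeping the order of the list.
\EndWhile
\State \textbf{Output:} $\Omega$.
\end{algorithmic}
\end{algorithm}

\paragraph{Technical Preview.}
Algorithm~\ref{alg:main} never clusters the whole input. Each round only has to discard a constant fraction of the current $m$ points, and it may choose the easy ones. It finds large groups of points that lie close to a common anchor, pairs the points within each group, and shifts weight across every pair in a random direction. Points that it fails to place in a group stay as they are and cause no error. A search procedure that succeeds with constant probability, and is only polylogarithmically accurate, is therefore enough.

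As $m$ shrinks geometrically, the error per round grows geometrically. The total error is thus governed by the last rounds, where all logarithms are logarithms of the output size. Working on the sparser half of the list keeps the total time proportional to $\nnz(P)+n$.

\paragraph{Formal Results.}
In the analysis of one round, $Q$ is a weighted set of $m$ points and $\ell$ is an integer with
\begin{equation}\label{eq:standing}
k\ell^3\le m\le2^\ell,\qquad m\ge m_0,
\end{equation}
where $m_0$ is a large enough constant. Let $K:=30k\ell$ and $b:=\lfloor m/(16K)\rfloor$. Note that $b\ge m/(32K)$.

\begin{definition}
For $\tau\ge0$, a \emph{$\tau$-pairing} of $Q$ consists of disjoint \emph{groups} $G_1,\dots,G_g\subseteq Q$ of exactly $2b$ points each, covering at least $m/8$ points, and \emph{anchors} $a_1,\dots,a_g\in\R^d$ such that
\[
w_x\|x-a_j\|^z\le\tau\qquad\text{for all }j\text{ and all }x\in G_j.
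\]
In each group, the $b$ points of smallest weight are \emph{light} and the others are \emph{heavy}, with ties broken arbitrarily. The light points of a group are matched arbitrarily to its heavy points. We denote the pairs by $(p_i,q_i)$, with $p_i$ light, and set $\omega_i:=w_{p_i}$.
\end{definition}

There are $g\le m/(2b)\le16K$ groups and at least $m/16$ pairs. To obtain the \emph{thinning} $Q'$, draw independent uniform signs $\sigma_i$, and negate all of them if fewer than half equal $-1$. Then set
\[
w'_{p_i}:=w_{p_i}+\sigma_i\omega_i,\qquad w'_{q_i}:=w_{q_i}-\sigma_i\omega_i,
\]
leave the other weights unchanged, and delete the points of weight zero. The weights stay non-negative integers with the same sum, no weight more than doubles, and at least $m/32$ points disappear. The error is described by the function
\[
\eta_\alpha(m):=\min\Big\{(k/m)^{1/(z+2)},\ (k^{1+\alpha}/m)^{1/2}\Big\},
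\]
which satisfies
\begin{equation}\label{eq:eta}
\eta_\alpha(S_\alpha)\le\eps\qquad\text{and}\qquad\eta_\alpha(\lambda m)\le\lambda^{-1/(z+2)}\eta_\alpha(m)\quad\text{for }\lambda\ge1.
\end{equation}

\begin{proposition}[Proof in Section~\ref{sec:proofs}]\label{prop:thin}
Assume \eqref{eq:standing} and fix a $\tau$-pairing of $Q$. With probability at least $1-2^{-2\ell}$, the thinning $Q'$ has the following properties.
\begin{enumerate}
\item[(a)] For all $C$,
\[|\cost(Q',C)-\cost(Q,C)|\lesssim\ell^2\eta_{z/(z+2)}(m)\,\big(\cost(Q,C)+m\tau\big).\]
\item[(b)] If $z\in\{1,2\}$ and $\ell^3\eta_{z/2}(m)$ is below a suitable positive constant, then for all $C$ and $\Gamma$,
\[|\cost(Q',C,\Gamma)-\cost(Q,C,\Gamma)|\lesssim\ell^3\eta_{z/2}(m)\,\big(\cost(Q,C,\Gamma)+m\tau\big).\]
\end{enumerate}
\end{proposition}

It remains to find, in linear time, a pairing with $m\tau\le\ell^{O(1)}\opt(Q)$.

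\section{Removing the Logarithms from the Running Time}

\paragraph{Overview of the Approach}
The anchors will be $K$ random points of $Q$. There are few of them, so we can afford logarithmic factors when preprocessing them. The difficulty is that each of the $m$ points must find a nearby anchor in roughly the time of one distance computation. Locality-sensitive hashing \cite{DIIM04} would compute a logarithmic number of random projections of each point, which is too slow.

We split the coordinates into $\ell^2$ blocks and examine them in turn. In each block we guess that the query resembles the most common kind of remaining anchor, and test the guess by a distance computation within the block. Only when the test fails do we hash the block. Every failure halves the set of remaining anchors, as on a light edge of a heavy-path decomposition \cite{ST83}, so at most $\ell$ of the $\ell^2$ blocks are hashed. This pays for the $O(\ell)$ projections. (Cutting out a dense ball before hashing is also used, for a different purpose, in data-dependent hashing \cite{AR15}.)

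\subsection{Near neighbors in linear query time}

Let $\Lambda:=12000\,\ell^5$.

\begin{lemma}\label{lem:ann}
Let $\ell\ge3$, $s\ge1$ and $r\ge0$, and let $A$ be a non-empty collection of at most $2^\ell$ $s$-sparse points. In expected time $O(|A|s\ell)$ one can build a data structure with the following guarantee for every fixed $s$-sparse query $x$. The query takes expected time $O(s)$. If $\dist(x,A)\le r$, then with probability at least $0.9$ it returns a point $a\in A$ with $\|x-a\|\le\Lambda r$.
\end{lemma}

\begin{proof}
We first dispose of $r=0$. Sort the values occurring in each coordinate used by $A$, together with $0$, in total time $O(|A|s\ell)$. Let $r_0$ be the smallest positive gap found, or $1$ if there is none. Distinct locations in $A$ are at distance at least $r_0$, so the structure with radius $r_0/(2\Lambda)$ has the required guarantee.

Now let $r>0$, and put $B=\ell^2$, $T=20\ell$, $L=100BT$ and $W=Lr$. A \emph{shift} is a uniformly random $o\in\{0,r,\dots,(L-1)r\}$. The $L$ possible sets $W\mathbb Z-o$ partition $r\mathbb Z$. Hence, for reals $y,y'$,
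\begin{equation}\label{eq:cut}
\Pr\Big[\big\lfloor\tfrac{y+o}W\big\rfloor\ne\big\lfloor\tfrac{y'+o}W\big\rfloor\Big]\le\frac{\lceil|y-y'|/r\rceil}{L}.
\end{equation}
In the correctness arguments, $a^*\in A$ is a fixed point with $\|x-a^*\|\le r$.

\emph{The case $s\le\ell^3$.} Draw one shift $o$. The key of a vector $y$ is the list of non-zero entries of $(\lfloor(y_i+o)/W\rfloor)_{i\le d}$, with their indices. Zero entries are mapped to zero, so a key is computed in $O(s)$ time. We store $A$ by key and answer with any point that has the key of $x$. The points $x$ and $a^*$ differ in at most $2s$ coordinates, so by \eqref{eq:cut} their keys differ with probability at most $2s/L<0.1$. Two $s$-sparse points with equal keys are within distance $\sqrt{2s}\,W\le\Lambda r$.

\emph{The case $s>\ell^3$: construction.} Assign each coordinate independently to one of $B$ blocks, uniformly at random. Let $y^j$ be the vector $y$ with all entries outside block $j$ set to zero. Draw independent uniform vectors $\chi_1,\dots,\chi_T\in\{\pm1\}^d$ and shifts $o_1,\dots,o_T$, and define
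\[
H(y):=\big(\lfloor(\langle\chi_t,y\rangle+o_t)/W\rfloor\big)_{t\le T}.
\]
The block of a coordinate is drawn when it is first needed, and its $T$ signs are drawn when $H$ first needs them. Both are kept in dictionaries. Thus $H(y)$ costs $O(T(1+\nnz(y)))$ time, whatever $d$ is. Finally, let $\rho_j:=2W+o'_j$ for further independent shifts $o'_1,\dots,o'_B$.

We build a tree of depth $B$ whose nodes are subsets of $A$ and whose root is $A$. A node $U$ at depth $j-1$ picks a \emph{pivot} $y\in U$ such that $H(y^j)$ is a most frequent value among the $H(a^j)$, $a\in U$, breaking ties by a fixed order. At this node, the \emph{label} of a vector $v$ is $\star$ if $\|v^j-y^j\|\le\rho_j$, and is $H(v^j)$ otherwise. The children of $U$ are its non-empty label classes. The child labeled $\star$ is reached by a pointer and the others through a dictionary. Using \eqref{eq:dist} within blocks, the construction takes $O(T(s+B))=O(s\ell)$ time per point of $A$.

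A query splits $x$ into blocks and follows its labels down from the root, evaluating $H(x^j)$ only when the label is not $\star$. It gives up if the child does not exist, or if it would evaluate $H$ for the $(\ell+1)$-st time. At a leaf it returns any member.

\emph{Query time.} Splitting $x$ and performing all pivot tests takes $O(s+B)$ time. Each block satisfies $\mathbb E\,2^{\nnz(x^j)}\le(1+1/B)^s$, so Jensen's inequality gives $\mathbb E\max_j\nnz(x^j)\le\log B+2s/B$. The evaluations of $H$ therefore take expected time $O(\ell T(\log B+s/B))=O(\ell^2\log\ell+s)$. As $s>\ell^3$, the total is $O(s)$.

\emph{Correctness.} Consider three events.
\begin{enumerate}
\item For all $j$ and all $v,v'\in A\cup\{x\}$, if $H(v^j)=H(v'^j)$ then $\|v^j-v'^j\|\le2W$.

Since $\mathbb E\langle\chi_t,y\rangle^4\le3\|y\|^4$, the Paley--Zygmund inequality gives $|\langle\chi_t,y\rangle|\ge\|y\|/2$ with probability at least $3/16$. So two vectors at distance more than $2W$ collide with probability at most $(13/16)^T\le2^{-5\ell}$. The event fails with probability at most $B\,2^{2\ell}2^{-5\ell}\le0.02$.

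\item $H(x^j)=H(a^{*j})$ for all $j$.

We have $\mathbb E|\langle\chi_t,x^j-a^{*j}\rangle|\le r$. By \eqref{eq:cut}, the event fails with probability at most $2BT/L=0.02$.

\item At every internal node containing $a^*$, the pivot test has the same outcome for $x$ and $a^*$.

The node at depth $j-1$ containing $a^*$, and its pivot, do not depend on $\rho_j$. The two tested distances differ by at most $r$, so at most one value of $\rho_j$ separates them. The event fails with probability at most $B/L\le0.01$.
\end{enumerate}
Suppose all three hold. By the first, every member of a node that has the hash value of the pivot is labeled $\star$. Any other child lies within a different hash class, which is no larger, and so holds at most half of the node. Hence every root-to-leaf path has at most $\ell$ labels other than $\star$. By the second and third events, $x$ follows the path of $a^*$, and thus reaches a leaf. If $a$ is in that leaf, then $x$ and $a$ have the same label at every level. This gives $\|x^j-a^j\|\le\max\{2\rho_j,2W\}\le6W$ for all $j$, so $\|x-a\|\le6W\sqrt B\le\Lambda r$.
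\end{proof}

\subsection{From Near Neighbors to a Pairing}

For $x\in Q$, let $u_x$ be the largest power of two with $u_x^z\le w_x$. Given anchors $A$, let $\phi(x):=u_x\dist(x,A)$. Algorithm~\ref{alg:pair} reads the relevant scale of $\phi$ off a small sample, which is why the spread plays no role.\footnote{We store $u_x$ with $x$ and update it by doubling or halving. Since a weight at most doubles in a round, this takes amortized constant time per point and round. No square root is needed to get $\theta$: if $x$ is the median point and $a$ its nearest anchor, start from $u_x\|x-a\|_\infty$ and double until reaching $\theta_0$, which takes $O(1+\log s)$ steps.} It needs one data structure for each value of $u_x$. To keep their number at $O(\ell)$, the points of
\[
\Qbig:=\{x\in Q: w_x>2^{140\ell}\}
\]
are handled by exhaustive search. We will see that Algorithm~\ref{alg:main} can afford this.

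\begin{algorithm}[t]
\caption{Find-Pairing$(Q,k,\ell)$}\label{alg:pair}
\begin{algorithmic}[1]
\Repeat
\State Let $A$ consist of $K$ independent uniform samples from $Q$, ignoring weights.
\State Compute $\phi$ by exhaustive search on $100\ell+1$ further uniform samples.
\State Let $\theta_0$ be the median of these values, and pick $\theta\in[\theta_0,2\theta_0]$.
\State For each value $u$ of $u_x$ on $Q\setminus\Qbig$, build the structure of Lemma~\ref{lem:ann} on $A$ with $r=\theta/u$.
\For{$x\in Q$}
\State If $x\in\Qbig$, let $a(x)$ be its nearest anchor. Otherwise, query the structure for $u_x$ to get $a(x)$.
\State \emph{Accept} $x$ if an anchor was found and $u_x\|x-a(x)\|\le\Lambda\theta$.
\EndFor
\Until{at least $m/4$ points are accepted in this iteration}
\State Cut the accepted points of each anchor into groups of $2b$ points, leaving fewer than $2b$ unused.
\State \textbf{Output:} these groups, their anchors and their pairs.
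\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pair}
Assume \eqref{eq:standing}, and let all points of $Q$ be $s$-sparse, with $s\ge1$. Algorithm~\ref{alg:pair} runs in expected time
\[
O\Big(ms+k\ell\sum_{x\in\Qbig}(1+\nnz(x))\Big).
\]
It returns a $\tau$-pairing for $\tau=(2\Lambda\theta)^z$. With probability $1-O(2^{-2\ell})$, we have $m\tau\lesssim\ell^{5z}\opt(Q)$.
\end{proposition}

\begin{proof}
\emph{Validity.} Since $w_x<(2u_x)^z$, every accepted point has $w_x\|x-a(x)\|^z\le\tau$. At most $2bK\le m/8$ accepted points are unused, so the groups cover at least $m/8$ points.

\emph{Time.} In one iteration, finding $\theta$ and building the $O(\ell)$ structures takes $O(Ks\ell^2)=O(ks\ell^3)=O(ms)$ time. The queries take $O(ms)$ time, and by \eqref{eq:dist} the exhaustive searches account for the second term. The final split of each group into light and heavy points uses linear-time selection.

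Let $t$ be the $\lceil m/3\rceil$-th smallest value of $\phi$. Fewer than $m/3$ points have $\phi<t$, so Hoeffding's inequality gives $\Pr[\theta_0<t]\le e^{-5\ell}$. If $\theta_0\ge t$, at least $m/3$ points have $\phi(x)\le\theta$, and each of them is accepted with probability at least $0.9$. By Markov's inequality, three quarters of them are accepted with probability at least $0.6$. Hence each iteration is the last with probability at least $1/2$. The iterations are independent, and their expected number is at most two.

\emph{Quality.} Fix an optimal solution $C^*$ for $Q$, order each of its clusters by distance to the center, and let $q=\lceil m/(10k)\rceil$. Except with probability $k(1-\frac1{10k})^K\le2^\ell e^{-3\ell}\le2^{-2\ell}$, the set $A$ contains one of the first $q$ points of every cluster that has at least $q$ points. In that case, every point in position $q$ or later satisfies $\dist(x,A)\le2\dist(x,C^*)$. This excludes at most $k(q-1)\le m/10$ points. At most $m/10$ points have $w_x\dist(x,C^*)^z>10\opt(Q)/m$. So at least $4m/5$ points satisfy
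\[
\phi(x)\le\theta^*:=2\big(10\opt(Q)/m\big)^{1/z},
\]
and then Hoeffding's inequality gives $\theta_0\le\theta^*$ except with probability $2^{-2\ell}$. The expected number of executed iterations with $\theta_0>\theta^*$ is therefore $O(2^{-2\ell})$. If there is none, $m\tau\le m(4\Lambda\theta^*)^z\lesssim\ell^{5z}\opt(Q)$.
\end{proof}

\subsection{From One Round to the Coreset}

\begin{theorem}\label{thm:main}
Let $P$ consist of $n$ points in $\R^d$, let $k\ge1$ and $\eps,\delta\in(0,1)$. Let either
\begin{center}
(a) $z\ge1$ and $\alpha=z/(z+2)$,\qquad or\qquad (b) $z\in\{1,2\}$ and $\alpha=z/2$.
\end{center}
For a large enough constant $c_0=c_0(z)$, run Algorithm~\ref{alg:main} with
\[
M=\Big\lceil c_0\,S_\alpha\log^{(5z+3)(z+2)}\!\big(\tfrac{2k}{\eps\delta}\big)\Big\rceil .
\]
Its expected running time is $O(\nnz(P)+n)$. It returns at most $2M$ points of $P$, with positive integer weights that add up to $n$. With probability at least $1-\delta$, the output is an $\eps$-coreset of $P$ in case (a), and a capacitated $\eps$-coreset of $P$ in case (b).
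\end{theorem}

\begin{proof}
Let $m_t$ and $\ell_t$ be the values of $m$ and $\ell$ in round $t$. Since $m_t\ge M$ and $c_0$ is large, \eqref{eq:standing} holds in every round. A round deletes at least $m_t/32$ points, so
\[
m_{t+1}\le\tfrac12(2m_t+1-m_t/32)\le0.99\,m_t .
\]

\emph{Error.} Condition on the rounds before $t$. By Propositions~\ref{prop:thin} and~\ref{prop:pair}, except with probability $O(\delta^2/m_t^2)$, round $t$ replaces $Q$ by a coreset of the relevant kind with error $O(\ell_t^{5z+3}\eta_\alpha(m_t))$. By the union property, the same holds for $\Omega$. The failure probabilities add up to $O(\delta^2/M^2)\le\delta$. The ratios $m_t/M\ge1$ decrease geometrically, and $\ell_t\lesssim\log(M/\delta)\,(1+\log(m_t/M))$. Hence \eqref{eq:eta} gives
\[
\sum_t\ell_t^{5z+3}\eta_\alpha(m_t)\lesssim\log^{5z+3}(M/\delta)\,\eta_\alpha(M)\le\eps\,\log^{5z+3}(M/\delta)\Big(\frac{S_\alpha}{M}\Big)^{\frac1{z+2}}\lesssim\eps\,\frac{\log^{5z+3}c_0}{c_0^{1/(z+2)}}.
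\]
The last step uses $\log(M/\delta)\lesssim\log c_0\cdot\log\frac{2k}{\eps\delta}$. For large $c_0$, this bound verifies the hypothesis of Proposition~\ref{prop:thin}(b) in every round, and makes the errors add up to at most $\eps/2$.

\emph{Time.} Let $N=\nnz(P)+n$. The initial order is found by counting sort in $O(N)$ time. The \emph{rank} of a point is its position in this order. Let $s_i$ be one plus the number of non-zero entries of the point of rank $i$. Then $s_1\ge s_2\ge\cdots$ and $\sum_is_i=N$, so $s_i\le N/i$.

In round $t$, every point of $Q$ has at least $m_t$ points before it in the list. Its rank thus exceeds $m_t$, and it is $s_{m_t}$-sparse. Setting $m_{t+1}=0$ after the last round, we have
\[
\sum_tm_ts_{m_t}\le100\sum_t\ \sum_{m_{t+1}<i\le m_t}s_i\le100N .
\]
A point of $\Qbig$ in round $t$ has been in $Q$ in more than $140\ell_t$ earlier rounds, because its weight at most doubles each time. As $0.99^{70}<1/2$, the first of these rounds had $m\ge2^{2\ell_t}m_t\ge m_t^3$. So the point has rank above $m_t^3$, and
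\[
k\ell_t\sum_{x\in\Qbig}(1+\nnz(x))\le m_t\cdot m_t\cdot N/m_t^3=N/m_t .
\]
Thus, on every execution, the bounds of Proposition~\ref{prop:pair} on the conditional expected times of the rounds add up to $O(N)$. Thinning and updating the list take $O(m_t)$ more time per round.
\end{proof}

\section{Fair and Streaming Compression}

\subsection{Fair Clustering}

Suppose $P$ is partitioned into $\nu$ color classes $P_1,\dots,P_\nu$. For overlapping protected groups, the color of a point is the set of groups it belongs to. A \emph{fairness constraint} is any set $\mathcal F$ of tuples $(\Gamma^1,\dots,\Gamma^\nu)$, where $\Gamma^j$ is a load vector for $P_j$. The fair cost of $C$ is $\inf_{\mathcal F}\sum_j\cost(P_j,C,\Gamma^j)$. This includes upper and lower bounds on the proportion of each color in each cluster. We use the reduction of \cite{HJV19}.

\begin{corollary}\label{cor:fair}
For $k$-median and $k$-means, one can compute in expected time $O(\nnz(P)+n)$ a weighted subset of $\nu S_{z/2}\polylog(\nu k/(\eps\delta))$ points with the following property. With probability $1-\delta$, it preserves the fair cost within $1\pm\eps$ for all centers and all fairness constraints.
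\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) to each class with failure probability $\delta/\nu$. The running times add up to $O(\nnz(P)+n)$, and every term $\cost(P_j,C,\Gamma^j)$ is preserved within $1\pm\eps$.
\end{proof}

\subsection{Streaming Setting}

Rounds can also be arranged in the manner of merge-and-reduce \cite{HM04}. This lowers the update time $d\log k\cdot\poly(\log\log(n\Delta))$ of \cite{CWWZ25} to $O(d)$. Our space is larger than theirs by a $\polylog n$ factor in the worst case.

\begin{corollary}\label{cor:stream}
Let $z$ and $\alpha$ be as in either case of Theorem~\ref{thm:main}. Consider a fixed stream of $s$-sparse points, $1\le s\le d$, with a known bound $n$ on its length. One can maintain $S_\alpha\polylog n$ weighted points, in expected amortized time $O(s)$ per insertion, such that with probability $1-1/n$ they form at all times an $\eps$-coreset of the corresponding kind.
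\end{corollary}

\begin{proof}
Let $\ell=\lceil\log n\rceil$ and $m=\lceil c_0S_\alpha\ell^{(5z+4)(z+2)}\rceil$ for a large constant $c_0$. If $m>n$, store the stream. Otherwise \eqref{eq:standing} holds. Keep buffers numbered $0,1,\dots$, and insert new points into buffer $0$. Whenever a buffer has at least $m$ points, remove $m$ of them, pair and thin them, and add the survivors to the next buffer. The coreset is the union of the buffers.

After $n'$ insertions, at most $(31/32)^jn'$ points have entered buffer $j$. So there are $O(\ell)$ buffers and $O(n'/m)$ rounds. All weights are at most $n$, so $\Qbig$ is empty and a round takes expected time $O(ms)$. All rounds succeed except with probability $O(2^{-2\ell}n/m)\le1/n$.

Let $U_j$ consist of the current contents of buffers $0,\dots,j-1$ and everything that has entered buffer $j$. Then $U_0$ is the input so far, and $U_{j+1}$ arises from $U_j$ by replacing disjoint subsets by their thinnings. By \eqref{eq:eta}, the errors add up to $O(\ell^{5z+4}\eta_\alpha(m))\le\eps/2$.
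\end{proof}

\section{Conclusion}

For Euclidean $k$-median and $k$-means, with or without capacities, a coreset of nearly optimal size costs asymptotically no more than reading the input. The result is theoretical. We have not optimized the polylogarithmic factor in the size, whose exponent is large, and we make no claim about practical performance. It would be interesting to reduce that factor, and to know whether $O(d)$ update time is compatible with the space bound of \cite{CWWZ25}, which is independent of $n$.

\section{Deferred Proofs}\label{sec:proofs}

This section proves Proposition~\ref{prop:thin}. If $\tau=0$, paired points share a location and thinning changes no cost, so we assume $\tau>0$. Let $r_i:=(\tau/\omega_i)^{1/z}$. The point $p_i$, and every heavy point of its group, has weight at least $\omega_i$ and therefore lies within distance $r_i$ of the anchor. In particular, $\|p_i-q_i\|\le2r_i$.

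For centers $C$ and prices $\beta\in\R^k$, define
\[
f(x):=\min_{c\in C}\big(\|x-c\|^z+\beta_c\big),
\]
and let $D(x)$ be the smallest distance from $x$ to a center attaining this minimum. When $\beta=0$, we have $D(x)=\dist(x,C)$ and $f=D^z$. For each pair, set
\[
v_i:=\frac{f(p_i)-f(q_i)}{r_i^z},\qquad R_i:=1+\frac{\max\{D(p_i),D(q_i)\}}{r_i}.
\]
These quantities all depend on $(C,\beta)$. Since $\omega_ir_i^z=\tau$ and $\omega_i\le w_{p_i},w_{q_i}$,
\begin{equation}\label{eq:translate}
\sum_{x\in Q}(w'_x-w_x)f(x)=\tau\sum_i\sigma_iv_i,\qquad\quad \tau\sum_iR_i^z\lesssim m\tau+\sum_{x\in Q}w_xD(x)^z .
\end{equation}
Using the center of $q_i$ for $p_i$ gives $f(p_i)-f(q_i)\le(D(q_i)+2r_i)^z-D(q_i)^z$. Together with the symmetric bound, this yields
\begin{equation}\label{eq:lip}
|v_i|\lesssim R_i^{z-1}.
\end{equation}
For a set $J$ of groups, we write $i\in J$ when pair $i$ belongs to one of them.

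\subsection{Describing a center with few bits}

The next lemma is the perceptron covering argument for linear functions \cite{Zha02}.

\begin{lemma}\label{lem:sketch}
For every $o\in\R^d$ and $\xi\in(0,1]$, there is a set $V$ of at most $(2m+1)^{1/\xi^2}$ vectors with the following property. For each $c\in\R^d$, with $\rho:=\|c-o\|$, there is $\tilde u\in V$ such that
\[
E(x):=\Big(\|x-o\|^2+\rho^2-2\rho\langle x-o,\tilde u\rangle+2\xi\rho\|x-o\|\Big)_+^{1/2}
\]
satisfies $\|x-c\|^2\le E(x)^2\le\|x-c\|^2+4\xi\rho\|x-o\|$ for all $x\in Q$.
\end{lemma}

\begin{proof}
Let $Y$ be the set of unit vectors $\pm(x-o)/\|x-o\|$ for $x\in Q$, $x\ne o$. Let $V$ contain all sums of at most $1/\xi^2$ vectors of $\xi Y$, with repetitions allowed. Write $c-o=\rho u$ with $\|u\|\le1$, and start from $\tilde u=0$. While some $y\in Y$ has $\langle y,u-\tilde u\rangle>\xi$, add $\xi y$ to $\tilde u$. Each step lowers $\|u-\tilde u\|^2$ by more than $\xi^2$, so the process stops with $\tilde u\in V$. At that point $|\langle x-o,u-\tilde u\rangle|\le\xi\|x-o\|$ for all $x\in Q$. The claim follows from $\|x-c\|^2=\|x-o\|^2+\rho^2-2\rho\langle x-o,u\rangle$.
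\end{proof}

Weights and prices can have any magnitude, so we do not discretize $\rho$ or $\beta$. We count their possible effects instead.

\begin{fact}[\cite{War68,PR93}]\label{fact:warren}
Any $T\ge1$ real polynomials of degree $O(1)$ in $\kappa$ variables realize at most $(O(T))^\kappa$ sign vectors in $\{-,0,+\}^T$.
\end{fact}

\begin{lemma}\label{lem:net}
Let $J$ be a set of $h\ge1$ groups and let $\gamma=2^{-t}$ with $t\in\{0,\dots,\ell\}$. There is a set $\calN_t$ of $2^{O(k\ell/\gamma^2)}$ vectors such that, for every $(C,\beta)$, some $\tilde v\in\calN_t$ satisfies, for all $i\in J$,
\begin{align}
|\tilde v_i|&\lesssim R_i^{z-1},\label{eq:net1}\\
|\tilde v_i-v_i|&\lesssim\gamma R_i^{z-1}\min\{R_i,\sqrt h\}\qquad\text{if }R_i\le m.\label{eq:net2}
\end{align}
\end{lemma}

\begin{proof}
For each center $c$, apply Lemma~\ref{lem:sketch} with $\xi=\gamma/4$, taking for $o$ the point of $Q$ nearest to $c$, as is done for terminal embeddings \cite{NN19}. Then $\rho\le\|x-c\|$ and $\|x-o\|\le2\|x-c\|$ for all $x\in Q$. So the estimate $E_c$ satisfies
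\begin{equation}\label{eq:global}
\|x-c\|\le E_c(x)\le(1+\gamma)\|x-c\|.
\end{equation}
In two cases below, we define numbers $\hat d(x,c)\ge\|x-c\|$ for the points $x$ of the groups in $J$. We then put
\[
\hat f(x):=\min_c\big(\hat d(x,c)^z+\beta_c\big),\qquad \hat v_i:=\frac{\hat f(p_i)-\hat f(q_i)}{r_i^z},
\]
and show that $\hat v$ satisfies \eqref{eq:net1} and \eqref{eq:net2}.

\emph{Case 1: $\gamma\sqrt h\le1$.} For each center $c$ and each group $G_j$ in $J$, apply Lemma~\ref{lem:sketch} once more, with $o=a_j$ and $\xi=\gamma\sqrt h/4$, to get an estimate $E_{c,j}$. For $x\in G_j$, let $\hat d(x,c):=\min\{E_c(x),E_{c,j}(x)\}$.

Let $x$ belong to pair $i$. If $\|x-c\|\ge r_i$, then $\|c-a_j\|\le2\|x-c\|$, and hence $E_{c,j}(x)\le\|x-c\|+\gamma\sqrt h\,r_i$. If $\|x-c\|<r_i$, then $E_c(x)\le\|x-c\|+\gamma r_i$ by \eqref{eq:global}. Either way,
\[
0\le\hat d(x,c)-\|x-c\|\le\gamma\min\{\|x-c\|,\sqrt h\,r_i\}.
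\]
Using the center that defines $D(x)$, we obtain $0\le\hat f(x)-f(x)\lesssim\gamma\min\{R_i,\sqrt h\}R_i^{z-1}r_i^z$. This proves \eqref{eq:net2}, in fact for all $i\in J$. With $\gamma\sqrt h\le1$ and \eqref{eq:lip}, it also proves \eqref{eq:net1}.

\emph{Case 2: $\gamma\sqrt h>1$.} For $\{x,x'\}=\{p_i,q_i\}$, let $\hat d(x,c):=(1+\gamma)\min\{E_c(x),E_c(x')+2r_i\}$. By \eqref{eq:global} and $\|p_i-q_i\|\le2r_i$,
\[
(1+\gamma)\|x-c\|\le\hat d(x,c)\le(1+\gamma)^2\|x-c\|,\qquad|\hat d(p_i,c)-\hat d(q_i,c)|\le4r_i .
\]
If $\hat c$ attains the minimum in $\hat f(x)$, it follows that
\begin{equation}\label{eq:sandwich}
\big((1+\gamma)^z-1\big)\|x-\hat c\|^z\le\hat f(x)-f(x)\le\big((1+\gamma)^{2z}-1\big)D(x)^z .
\end{equation}
Comparing the two ends gives $\|x-\hat c\|^z\le(1+2^z)D(x)^z$, so $\hat d(x,\hat c)\lesssim R_ir_i$. Therefore
\[
\hat f(x')-\hat f(x)\le\big(\hat d(x,\hat c)+4r_i\big)^z-\hat d(x,\hat c)^z\lesssim R_i^{z-1}r_i^z,
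\]
which proves \eqref{eq:net1}. Now \eqref{eq:sandwich} gives $|\hat v_i-v_i|\lesssim\gamma R_i^z$, while \eqref{eq:net1} and \eqref{eq:lip} give $|\hat v_i-v_i|\lesssim R_i^{z-1}\le\gamma\sqrt hR_i^{z-1}$. This proves \eqref{eq:net2}.

\emph{Rounding.} Obtain $\tilde v_i$ by clipping $\hat v_i$ to $[-m^z,m^z]$ and rounding toward zero to a multiple of $\gamma$. This preserves \eqref{eq:net1}. If $R_i\le m$, then $|v_i|\le m^z$ by \eqref{eq:lip} and $m\ge m_0$. The error then grows by at most $\gamma$, which preserves \eqref{eq:net2}. Let $\calN_t$ be the set of all vectors $\tilde v$ obtained in this way.

\emph{Counting.} The vector $\tilde v$ is determined by discrete data, namely the points $o$ and vectors $\tilde u$, and by real parameters, namely the numbers $\rho$ and $\beta_c$. For one center, $E_c$ has at most $m(2m+1)^{16/\gamma^2}$ choices of discrete data. In Case 1, the $h$ estimates $E_{c,j}$ together have at most $(2m+1)^{h\cdot16/(\gamma^2h)}$ choices. This makes $2^{O(k\ell/\gamma^2)}$ choices for all centers. The number $\kappa$ of real parameters is $k(2+h)$ in Case 1 and $2k$ in Case 2, so $\kappa\le3k/\gamma^2$.

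Fix the discrete data. Then $\tilde v$ is determined by the signs of the functions
\[
\big(\hat d(p_i,c)^z+\beta_c\big)-\big(\hat d(q_i,c')^z+\beta_{c'}\big)-y\,r_i^z,
\]
for $i\in J$, $c,c'\in C$ and $y\in\gamma\mathbb Z\cap[-m^z,m^z]$. Indeed, $\hat v_i\le y$ holds exactly when, for some $c$, these functions are non-positive for all $c'$, and likewise for strict inequality. There are $2^{O(\ell)}$ such functions. Each involves at most six real parameters and is built from $O(1)$ additions, multiplications, minima, positive parts and square roots. By the Tarski--Seidenberg theorem, applied with the coefficients as further variables, its sign is determined by the signs of $O(1)$ polynomials of degree $O(1)$ in the parameters. Fact~\ref{fact:warren} leaves $2^{O(\ell\kappa)}$ possibilities for $\tilde v$.
\end{proof}

\subsection{A uniform bound on the signed sums}

\begin{lemma}\label{lem:chain}
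With probability at least $1-2^{-2\ell}$, the following holds for all sets $J$ of groups, all $(C,\beta)$ and all $R\in[1,m]$, where $|J|$ is the number of groups in $J$:
\[
\Big|\sum_{i\in J}\sigma_iv_i\Big|\lesssim\ell\sum_{i\in J:\,R_i>R}R_i^{z-1}+\ell^{3/2}\sqrt k\,\Big(\sum_{i\in J:\,R_i\le R}R_i^{2z-2}\min\{R_i^2,|J|\}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The statement is unchanged if all signs are negated, so we may treat them as independent. Let $\lambda_t:=c_12^t\sqrt{k\ell}$ for a large constant $c_1$. A fixed vector $y$ satisfies
\begin{equation}\label{eq:split}
|\langle\sigma,y\rangle|\le\min_I\Big(\sum_{i\notin I}|y_i|+\lambda_t\Big(\sum_{i\in I}y_i^2\Big)^{1/2}\Big)
\end{equation}
except with probability $2e^{-\lambda_t^2/2}$. This is Hoeffding's inequality on the minimizing set $I$, which does not depend on $\sigma$ (compare \cite{MS90}).

For each non-empty $J$, take the sets $\calN_t$ of Lemma~\ref{lem:net} and let $\calN_{-1}=\{0\}$. There are $2^g=2^{O(k\ell)}$ sets $J$, each with $2^{O(4^tk\ell)}$ differences $y\in\calN_t-\calN_{t-1}$. For large $c_1$, a union bound shows that with probability $1-2^{-2\ell}$, inequality \eqref{eq:split} holds for all of these $y$ and all $t\in\{0,\dots,\ell\}$.

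Assume this, and fix $J$, $(C,\beta)$ and $R$. Let $I=\{i\in J:R_i\le R\}$. Denote by $X$ the first sum on the right-hand side of the lemma, and by $Y$ the square root of the second. Let $\tilde v^t\in\calN_t$ be the approximation of $v$, with $\tilde v^{-1}=0$, and write
\[
v=\sum_{t=0}^\ell(\tilde v^t-\tilde v^{t-1})+(v-\tilde v^\ell).
\]
By \eqref{eq:lip} and \eqref{eq:net1}, each of these $\ell+2$ vectors has $1$-norm $O(X)$ outside $I$. On $I$, the $t$-th difference has $2$-norm $O(2^{-t}Y)$, by \eqref{eq:net2} for $t\ge1$ and by \eqref{eq:net1} for $t=0$. By \eqref{eq:split}, each difference contributes $O(X+\sqrt{k\ell}\,Y)$. On $I$, the last vector has $1$-norm $O(\sqrt m\,2^{-\ell}Y)=O(Y)$. Adding these bounds proves the lemma.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:chain}. Let $Z:=m+\sum_iR_i^z$, and note that $\sqrt Z\le Z/\sqrt m$. Taking all groups and $R=(m/k)^{1/(z+2)}$ gives, for every $(C,\beta)$,
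\begin{equation}\label{eq:first}
\Big|\sum_i\sigma_iv_i\Big|\lesssim\frac{\ell Z}{R}+\ell^{3/2}\sqrt{kR^zZ}\lesssim\ell^{3/2}(k/m)^{1/(z+2)}Z .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:thin}(a)}

Let $\beta=0$ and $\alpha=z/(z+2)$. By \eqref{eq:translate}, inequality \eqref{eq:first} gives the claim for the first term in the definition of $\eta_\alpha$. It remains to treat the second.

Let $\bar R_j$ be the largest $R_i$ in group $G_j$, attained by pair $i$. Every heavy point $q$ of $G_j$ is within distance $2r_i$ of both $p_i$ and $q_i$, so $\bar R_j\le3+\dist(q,C)/r_i$. As $w_q\ge\omega_i$, this implies $\tau\bar R_j^z\lesssim\tau+w_q\dist(q,C)^z$. Summing over the $b$ heavy points of every group, we find that $\bar Z:=m+\sum_jb\bar R_j^z$ satisfies
\begin{equation}\label{eq:zbar}
\tau\bar Z\lesssim m\tau+\cost(Q,C).
\end{equation}

Let $R_*:=k^{1/(z+2)}$. Apply Lemma~\ref{lem:chain} with $R=R_*$ to the set of all groups with $\bar R_j\le R_*$. Their contribution to $\sum_i\sigma_iv_i$ has absolute value
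\[
\lesssim\ell^{3/2}\sqrt{kR_*^z\bar Z}\le\ell^{3/2}(k^{1+\alpha}/m)^{1/2}\bar Z .
\]
To each remaining group $G_j$, apply the lemma separately, with $|J|=1$ and $R=m$. Its contribution has absolute value
\[
\lesssim\frac\ell m\,b\bar R_j^z+\ell^{3/2}\sqrt{kb}\,\bar R_j^{z-1}\le\Big(\frac\ell m+\frac{\ell^{3/2}}{R_*}\sqrt{\frac kb}\Big)b\bar R_j^z\lesssim\ell^2(k^{1+\alpha}/m)^{1/2}\,b\bar R_j^z .
\]
Here we used $k/b\lesssim k^2\ell/m$ and $k^2/R_*^2=k^{1+\alpha}$. Altogether, $|\sum_i\sigma_iv_i|\lesssim\ell^2(k^{1+\alpha}/m)^{1/2}\bar Z$. The claim follows from \eqref{eq:translate} and \eqref{eq:zbar}.\qed

\subsection{Proof of Proposition~\ref{prop:thin}(b)}

For $z\le2$, we have $\min\{R_i^2,g\}\le R_i^{2-z}g^{z/2}$. Lemma~\ref{lem:chain} with all groups and $R=m$, together with $g\lesssim k\ell$, gives
\[
\Big|\sum_i\sigma_iv_i\Big|\lesssim\frac{\ell Z}m+\ell^{3/2}\sqrt{kg^{z/2}Z}\lesssim\ell^2(k^{1+z/2}/m)^{1/2}Z .
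\]
Combining this with \eqref{eq:first} and \eqref{eq:translate}, there is $\zeta=O(\ell^2\eta_{z/2}(m))$ such that, for all $(C,\beta)$,
\begin{equation}\label{eq:dualerr}
\Big|\sum_{x\in Q}(w'_x-w_x)f(x)\Big|\le\zeta\Big(m\tau+\sum_{x\in Q}w_xD(x)^z\Big).
\end{equation}

Fix $C$ and $\Gamma$. For non-negative real weights $\mu$ on $Q$ with the same total as $w$, let $\Phi(\mu)$ be the optimal assignment cost. By linear programming duality,
\[
\Phi(\mu)=\max_{\beta\in\R^k}\Big(\sum_x\mu_xf(x)-\langle\beta,\Gamma\rangle\Big).
\]
If $\beta$ is optimal for $\mu$, complementary slackness says that an optimal assignment sends each $x$ only to centers attaining $f(x)$. For such $\beta$,
\begin{equation}\label{eq:slack}
\sum_x\mu_xD(x)^z\le\Phi(\mu).
\end{equation}
For $\mu=w'$, this says nothing about the deleted points, although they appear on the right of \eqref{eq:dualerr}. We therefore approach $w'$ in steps. Let
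\[
\mu^t:=w'+2^{-t}(w-w'),\qquad\Psi_t:=\Phi(\mu^t)+m\tau .
\]
Then $\mu^0=w$, $\mu^t\ge2^{-t}w$, and $\mu^{t+1}-\mu^t=2^{-t-1}(w'-w)$.

Given $t$, let $\mu$ be whichever of $\mu^t$ and $\mu^{t+1}$ has the larger value of $\Phi$, and let $\beta$ be optimal for it. The same $\beta$ gives a lower bound on the other value. Using \eqref{eq:dualerr}, then $w\le2^{t+1}\mu$ and \eqref{eq:slack}, we get
\[
|\Psi_{t+1}-\Psi_t|\le2^{-t-1}\Big|\sum_x(w'_x-w_x)f(x)\Big|\le2^{-t-1}\zeta\big(m\tau+2^{t+1}\Phi(\mu)\big)\le\zeta\max\{\Psi_t,\Psi_{t+1}\}.
\]
Let $T=z\ell$. By the hypothesis of part (b), we may assume $T\zeta\le1/2$. Then $(1-\zeta)^T\Psi_0\le\Psi_T\le(1-\zeta)^{-T}\Psi_0$, so $|\Psi_T-\Psi_0|\lesssim\ell\zeta\Psi_0$ and $\Psi_T\le2\Psi_0$.

Finally, $\mu^T$ is turned into $w'$ by moving weight $2^{-T}\omega_i$ across each pair. This transport costs at most $\sum_i2^{-T}\omega_i(2r_i)^z\le(2/m)^z\,m\tau$. The triangle inequality for the $z$-Wasserstein distance gives
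\[
\big|\Phi(w')^{1/z}-\Phi(\mu^T)^{1/z}\big|\le\tfrac2m(m\tau)^{1/z},\qquad\text{and hence}\qquad|\Phi(w')-\Phi(\mu^T)|\lesssim\Psi_T/m .
\]
Since $1/m\le\eta_{z/2}(m)$, we conclude that $|\Phi(w')-\Phi(w)|\lesssim\ell^3\eta_{z/2}(m)\,(\Phi(w)+m\tau)$.\qed

\end{document}
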